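\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nt}{\lfloor nt\rfloor}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\begin{document}

\title{\bf A short proof of the null limit of the residual change point test
in functional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumeyer and Selk showed that the classical test for a change in distribution
keeps its null limit when it is applied to the residuals of a functional linear
model. Their proof rests on a permanence theorem for Donsker classes and on the
sequential Donsker theorem. We give a proof that needs neither. One first
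passage argument and Chebyshev's inequality lead from the assumption on the
ordinary empirical process directly to the assertion. The proof also shows that
continuity of the error distribution function suffices, that the covariates need
no moments, and that errors and covariates may be dependent.
\end{abstract}

\noindent MSC 2020 Classification: Primary 62R10; Secondary 62G10, 62G30, 60E15

\noindent Keywords and Phrases: change-points, functional regression, maximal
inequality, residual processes

\section{Introduction}

Let a real response $Y$ depend on a covariate $X$ with values in a separable
Hilbert space through $Y=\alpha+\langle X,\beta\rangle+\eps$. To find out whether
the distribution of $\eps$ changes along a sample, one splits the residuals at
every possible time and compares the empirical distribution functions of the two
parts. For observable errors this is a classical procedure, see \citet{Picard}.
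Residual versions are due to \citet{Bai} for ARMA models and to \citet{NVK} and
\citet{SN} for nonparametric regression and autoregression. The functional linear
model was treated by \citet{NS}. Their main result, Theorem~2.2, states that
residuals and true errors yield asymptotically the same process. It requires a
Donsker condition, but no rate of convergence of the parameter estimators. In
this note we give a simpler proof of that theorem.

The proof of \citet{NS} is modeled on an argument of \citet{NO}. It establishes a
Gaussian limit for an auxiliary process indexed by time, threshold, intercept and
slope. The main tool is the sequential Donsker theorem, Theorem~2.12.1 in
\citet{VW}, whose method has been carried over to mixing data by \citet{Buecher}
and \citet{DKMW}. We show that this limit theorem can be bypassed. Replacing
errors by residuals produces only functions of small variance. If the partial sum
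of such a function is large at some time, then by Chebyshev's inequality it is
very likely still large at time $n$. But at time $n$ the Donsker condition itself
says that this is improbable.

Two ingredients are kept from \citet{NS}. One is the cancellation of the drift
caused by estimation, which already occurs in \citet{NVK}. The other is the use
of equicontinuity for inserting estimators into an empirical process, see also
\citet{VW07}. The first passage argument is the one behind the inequalities of
Kolmogorov, L\'evy and Ottaviani. Freezing a single function and then applying
Chebyshev's inequality is borrowed from the symmetrization lemma, see Section~II.3
in \citet{Pollard}. We claim no novelty for these devices. Our contribution is
the observation that they are enough.

Section~2 contains the setting and the theorem. In Section~3 we state the
inequality that we use, compare the two proofs and comment on the assumptions.
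Section~4 has some final remarks, and the appendix contains all proofs.

\section{Model, residual process and main result under the null}

Let $\mathcal H$ be a separable Hilbert space, equipped with its Borel
$\sigma$-field. We observe $(X_i,Y_i)\in\mathcal H\times\R$ with
\[
Y_i=\alpha+\langle X_i,\beta\rangle+\eps_i,\qquad i=1,\dots,n,
\]
where $\alpha\in\R$ and $\beta\in\mathcal H$. Given estimators $\hat\alpha$ and
$\hat\beta$, put $\hat\eps_i=Y_i-\hat\alpha-\langle X_i,\hat\beta\rangle$ and
\[
\hat G_n(t,z)=\frac1{\sqrt n}\bigg(\sum_{i=1}^{\nt}I\{\hat\eps_i\le z\}
-\frac{\nt}{n}\sum_{i=1}^{n}I\{\hat\eps_i\le z\}\bigg),
\qquad t\in[0,1],\ z\in\R .
\]
The test rejects for large values of $T_n=\sup_{t,z}|\hat G_n(t,z)|$. We write
$G_n$ for the same process with $\eps_i$ in place of $\hat\eps_i$, and
\[
f_{v,b}(x,e)=I\{e\le v+\langle x,b\rangle\},\qquad v,e\in\R,\quad b,x\in\mathcal H .
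\]
Under the null hypothesis we make three assumptions.

\begin{itemize}
\item[\bf (a.1)] $|\hat\alpha-\alpha|+\|\hat\beta-\beta\|=o_\PP(1)$.
\item[\bf (a.2)] The pairs $Z_i=(X_i,\eps_i)$ are iid with distribution $P$, and
the cdf $F$ of $\eps_1$ is continuous.
\item[\bf (a.3)] There is a set $\mathcal B\subset\mathcal H$ such that
$\PP(\hat\beta-\beta\in\mathcal B)\to1$ and
$\mathcal F=\{f_{v,b}\mid v\in\R,\,b\in\mathcal B\}$ is $P$-Donsker.
\end{itemize}

For a function $h$ on $\mathcal H\times\R$ let $Ph=\int h\,dP$ and
\[
S_k(h)=\frac1{\sqrt n}\sum_{i=1}^k\big(h(Z_i)-Ph\big),\qquad k=0,\dots,n,
\]
so that $S_n$ is the ordinary empirical process. Of the Donsker property we use
only asymptotic equicontinuity of $S_n$ (Section~2.1.2 in \citealp{VW}): for
every $\eta>0$,
\begin{equation}\label{equi}
\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}\,
\PP^*\Big(\sup_{f,g\in\mathcal F,\ P(f-g)^2<\delta}|S_n(f-g)|>\eta\Big)=0,
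\end{equation}
where $\PP^*$ is outer probability.

\begin{rem}\rm
Conditions (a.1) and (a.3) are those of \citet{NS}, and (a.2) is weaker than
theirs. They require in addition that $F$ is H\"older-continuous, that
$E\|X_1\|<\infty$, and that the errors are centered and independent of the
covariates. The following result therefore contains their Theorem~2.2.
\end{rem}

Let $G$ be the centered Gaussian process on $[0,1]^2$ with continuous paths and
$E[G(s,u)G(t,v)]=(s\wedge t-st)(u\wedge v-uv)$.

\begin{theo}\label{main}
If (a.1)--(a.3) hold, then
\begin{equation}\label{claim}
\sup_{t\in[0,1]}\sup_{z\in\R}|\hat G_n(t,z)-G_n(t,z)|=o_\PP(1),
\end{equation}
and $\hat G_n$ converges weakly in $\ell^\infty([0,1]\times\R)$ to
$(G(t,F(z)))_{t\in[0,1],z\in\R}$.
\end{theo}

\noindent
We prove (\ref{claim}) in Appendix~\ref{proof-main}. As in \citet{NS}, the second
assertion then follows from Slutsky's lemma and the classical fact that $G_n$
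converges weakly to $G(\cdot,F(\cdot))$ for iid errors with continuous cdf $F$,
see \citet{BW}. For completeness, Appendix~\ref{proof-limit} shows that our
estimates give this fact as well. In particular $T_n$ converges in distribution
to $\sup_{t,u\in[0,1]}|G(t,u)|$, which does not depend on $P$.

\section{Discussion of the proof and of the assumptions}

\subsection{Removing the time parameter}

The supremum over $t$ is handled by the following inequality, which is proved in
Appendix~\ref{proof-lemma}.

\begin{lemma}\label{lem}
Let $Z_1,\dots,Z_n$ be iid with distribution $P$, and let $\mathcal D$ be a
countable class of measurable functions with $Ph^2\le\delta$ for all
$h\in\mathcal D$. Then for all $\eta>0$,
\[
\PP\Big(\max_{k\le n}\sup_{h\in\mathcal D}|S_k(h)|>2\eta\Big)
\le \PP\Big(\sup_{h\in\mathcal D}|S_n(h)|>\eta\Big)+\frac{\delta}{\eta^2}.
\]
\end{lemma}

The lemma takes the place of three steps in the earlier proof. There, a
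permanence theorem (Corollary~9.31 in \citealp{Kosorok}) first shows that the
differences $f_{z+a,b}-f_{z,0}$ form a Donsker class. Next, the sequential
Donsker theorem gives a Gaussian limit for their partial sums. Finally, this
limit is converted into joint equicontinuity in $(t,z,a,b)$.

Most of the work lies in the second step. The proof of the sequential Donsker
theorem applies Ottaviani's inequality twice, once for increments in the function
and once for increments in time. In both applications a denominator has to be
bounded away from zero over all sample sizes $k\le n$, with a separate argument
for small $k$. The time increments also need a tail bound for the supremum of the
Gaussian limit. None of this occurs here. We use (\ref{equi}) once, for the given
class $\mathcal F$ and at the full sample size, and the proof of (\ref{claim})
involves no modulus of continuity in time and no Gaussian process.

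\subsection{The condition on the errors}

Assumption (a.2) admits heteroscedastic errors $\eps_i=\sigma(X_i)\xi_i$, where
$\sigma$ is positive and measurable, and the $\xi_i$ are iid with continuous cdf
and independent of the iid covariates. Continuity of $F$ cannot be omitted.

\begin{example}\rm
Let $\eps_i=\pm1$ with probability $\frac12$ each, $\hat\alpha=\alpha-\frac1n$
and $\hat\beta=\beta$. Then (a.1) holds, and so does (a.3) with
$\mathcal B=\{0\}$. All residuals exceed $-1$, so $\hat G_n(\frac12,-1)=0$. But
$G_n(\frac12,-1)$ is asymptotically $\mathcal N(0,\frac1{16})$, and (\ref{claim})
fails.
\end{example}

\section{Concluding remarks}

We have reduced the theorem of \citet{NS} to its Donsker hypothesis by one
elementary inequality. The proof also yields their expansion of the sequential
residual distribution function. Indeed, it shows that
\[
\max_{k\le n}\sup_{z\in\R}\bigg|\frac1{\sqrt n}\sum_{i=1}^k
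\big(I\{\hat\eps_i\le z\}-I\{\eps_i\le z\}-R_n(z)\big)\bigg|=o_\PP(1),
\]
where $R_n(z)=Pf_{z+\hat\alpha-\alpha,\hat\beta-\beta}-F(z)$, because the left
side is $\max_k\sup_z|S_k(h_z)|$ in the notation of Appendix~\ref{proof-main}.
The case $k=n$ is the starting point for the goodness-of-fit tests of
\citet{NS25}. Our proof of Lemma~\ref{lem} uses independence of the pairs $Z_i$,
so time series are not covered. Tools for that case can be found in
\citet{Buecher} and \citet{DKMW}.

\appendix
\section{Proofs}

\subsection{Proof of (\ref{claim}) in Theorem \ref{main}}\label{proof-main}

Put $\hat a=\hat\alpha-\alpha$, $\hat b=\hat\beta-\beta$ and
$h_z=f_{z+\hat a,\hat b}-f_{z,0}$. Integrals with respect to $P$ are taken with
$\hat a$ and $\hat b$ held fixed. We have
$h_z(Z_i)=I\{\hat\eps_i\le z\}-I\{\eps_i\le z\}$. The centering terms $Ph_z$
cancel in the following difference, so with $k=\nt$,
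\begin{equation}\label{cancel}
\hat G_n(t,z)-G_n(t,z)=S_k(h_z)-\frac kn\,S_n(h_z).
\end{equation}
Fix $\delta,\eta>0$.

\medskip\noindent\emph{The functions $h_z$ are small.}
For $r>0$ let $\Omega_n=\{\hat b\in\overline{\mathcal B},\ |\hat a|+\|\hat b\|\le r^2\}$,
where $\overline{\mathcal B}$ is the closure of $\mathcal B$. By (a.1) and (a.3),
$\PP(\Omega_n)\to1$ for every $r$, and in particular $0\in\overline{\mathcal B}$.
On $\Omega_n$, $h_z(x,e)\ne0$ implies $|e-z|\le r^2(1+\|x\|)$. Hence on
$\Omega_n$, for all $z$,
\begin{equation}\label{small}
Ph_z^2\le\sup_{y\in\R}\PP(|\eps_1-y|\le r)+\PP(1+\|X_1\|>1/r)<\delta,
\end{equation}
once we fix $r$ small enough. This is possible because $F$ is uniformly
continuous.

\medskip\noindent\emph{Countably many functions suffice.}
Let $\mathcal F_0\subset\mathcal F$ consist of the $f_{v,b}$ with $v$ rational and
$b$ in a fixed countable dense subset of $\mathcal B$. Set
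\[
\mathcal D_\delta=\{f-g\mid f,g\in\mathcal F_0,\ P(f-g)^2<\delta\},\qquad
M_n(\delta)=\max_{k\le n}\sup_{h\in\mathcal D_\delta}|S_k(h)|.
\]
For $v\in\R$ and $b\in\overline{\mathcal B}$ choose $f_{v_m,b_m}\in\mathcal F_0$
with $\|b_m-b\|\le m^{-2}$ and $v_m-v\in[\frac1m,\frac2m]$. Then
$v_m+\langle x,b_m\rangle$ tends to $v+\langle x,b\rangle$ and is at least as
large for $m\ge\|x\|$, so $f_{v_m,b_m}\to f_{v,b}$ at every point. By dominated
convergence, any $h=f_{v,b}-f_{z,0}$ with $b\in\overline{\mathcal B}$ and
$Ph^2<\delta$ is thus a pointwise limit of elements of $\mathcal D_\delta$ and
satisfies, for every outcome,
\begin{equation}\label{dom}
\max_{k\le n}|S_k(h)|\le M_n(\delta).
\end{equation}

\medskip\noindent\emph{Conclusion.}
By (\ref{cancel})--(\ref{dom}), $\sup_{t,z}|\hat G_n-G_n|\le2M_n(\delta)$ on
$\Omega_n$. Lemma~\ref{lem} now gives
\[
\PP\Big(\sup_{t,z}|\hat G_n-G_n|>4\eta\Big)
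\le\PP(\Omega_n^c)+\PP\Big(\sup_{h\in\mathcal D_\delta}|S_n(h)|>\eta\Big)
+\frac\delta{\eta^2}.
\]
Let $n\to\infty$ and then $\delta\downarrow0$. By (\ref{equi}) the right side
tends to zero. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem}}\label{proof-lemma}

Write $\mathcal D=\{g_1,g_2,\dots\}$. Let $A_{k,j}$ be the event that $k$ is the
first time at which $|S_k(g_l)|>2\eta$ for some $l$, and that $j$ is the smallest
such $l$. These events partition the event on the left side of the lemma. Let
$C_{k,j}=\{|S_n(g_j)-S_k(g_j)|>\eta\}$. By Chebyshev's inequality,
$\PP(C_{k,j})\le\delta/\eta^2$. Since $A_{k,j}$ depends only on $Z_1,\dots,Z_k$
and $C_{k,j}$ only on $Z_{k+1},\dots,Z_n$, the two events are independent. On
$A_{k,j}\setminus C_{k,j}$ we have $|S_n(g_j)|>\eta$. Hence
\[
\sum_{k,j}\PP(A_{k,j})
\le\PP\Big(\sup_j|S_n(g_j)|>\eta\Big)+\sum_{k,j}\PP(A_{k,j})\,\PP(C_{k,j}),
\]
and the last sum is at most $\delta/\eta^2$. \hfill$\Box$

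\subsection{Proof of the classical limit of $G_n$}\label{proof-limit}

This subsection is needed only if one prefers not to quote \citet{BW}. It is the
usual finite approximation argument. For $m\in\mathbb N$ choose
$\pi_m:\R\to\R$ with finite range and $|F(\pi_m(z))-F(z)|<1/m$ for all $z$.
Applying (\ref{dom}) to $h=f_{\pi_m(z),0}-f_{z,0}$ gives
\[
\sup_{t,z}|G_n(t,\pi_m(z))-G_n(t,z)|\le2M_n(1/m).
\]
By Lemma~\ref{lem} and (\ref{equi}), this bound tends to zero in probability as
$n\to\infty$ and then $m\to\infty$.

By Donsker's invariance principle, the centered and normalized partial sum
process of bounded iid vectors in $\R^d$ with covariance matrix $\Sigma$
converges weakly, in the supremum norm, to a Brownian motion $W$ with covariance
$(s\wedge t)\Sigma$. We apply this to the vectors
$(I\{\eps_i\le y\})_{y\in\pi_m(\R)}$, for which
$\Sigma_{y,y'}=F(y)\wedge F(y')-F(y)F(y')$. Since $W(t)-tW(1)$ has covariance
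$(s\wedge t-st)\Sigma$, the process $G_n(\cdot,\pi_m(\cdot))$ converges weakly to
$G(\cdot,F(\pi_m(\cdot)))$ for each $m$. As $m\to\infty$, this limit tends
uniformly to $G(\cdot,F(\cdot))$, because $G$ has uniformly continuous paths. The
triangle inequality now gives $E^*\varphi(G_n)\to E\varphi(G(\cdot,F(\cdot)))$
for every bounded Lipschitz function $\varphi$ on $\ell^\infty([0,1]\times\R)$.
By the portmanteau theorem this is weak convergence. \hfill$\Box$

\end{document}
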